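# EXACT BOUNDS FOR THE DISAGREEMENT OF OPTIMALITY CRITERIA IN DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

In a countable state Markovian decision model, a policy which is optimal in the sense of Blackwell or of Veinott need not be average optimal. Flynn showed that it must be if ε-average optimal policies exist for every ε > 0. We assume such a policy for only one ε and, for incomes in [0, 1], determine the exact worst loss of average gain. As ε tends to 0, this loss is asymptotic to $(e/2)\sqrt\varepsilon$ for Blackwell's criteria and to $\sqrt{\varepsilon/2}$ for Veinott's. Without the assumption the worst losses are 0.5458… and 1/3. Deterministic models attain all the bounds. We also give the exact form of the Tauberian lemma behind Flynn's theorem, by describing all quadruples of lower and upper Cesàro and Abel limits of sequences in [0, 1]. In particular, Hardy's gap series are extremal for the Hardy–Littlewood theorem on bounded sequences.

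## 1. Introduction

The setting is that of Flynn (1976). There are countably many states and finitely many actions. Incomes are bounded, and **we normalize them throughout to lie in [0, 1]**. A policy may randomize and may use the whole history. Write $r_j(s,\pi)$ for the expected income at stage $j$ from initial state $s$ under policy $\pi$, and put

$$V^n(s,\pi)=\sum_{j=1}^n r_j(s,\pi),\qquad V_\beta(s,\pi)=\sum_{j=1}^\infty\beta^{j-1}r_j(s,\pi).$$

We measure the failure of the average gain criteria of Derman (1964) and Flynn (1976) as follows.

DEFINITION 1. The *loss* of $\pi_*$ is

$$\sup_{s,\pi}\ \limsup_n\,(V^n(s,\pi)-V^n(s,\pi_*))/n .$$

A policy is *ε-average optimal* if its loss is at most ε, and *average optimal* if its loss is 0. The *lim inf loss* of $\pi_*$ is

$$\sup_{s,\pi}\,\{\liminf_n V^n(s,\pi)/n-\liminf_n V^n(s,\pi_*)/n\}.$$

The *lim sup loss* is obtained by using lim sup in both places.

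The next criteria come from Veinott (1966) and Blackwell (1962). We use Flynn's versions.

DEFINITION 2. We call $\pi_*$ *average overtaking optimal* when, for all $s$ and $\pi$,

$$\liminf_N N^{-1}\sum_{n=1}^N(V^n(s,\pi_*)-V^n(s,\pi))\ge0 .$$

DEFINITION 3. We call $\pi_*$ *optimal* when there is a $\beta_0<1$ with $V_\beta(s,\pi_*)\ge V_\beta(s,\pi)$ for all $s$, $\pi$ and $\beta\in(\beta_0,1)$. We call it *1-optimal* when, for all $s$ and $\pi$,

$$\liminf_{\beta\to1-}(V_\beta(s,\pi_*)-V_\beta(s,\pi))\ge0 .$$

Optimal policies and average overtaking optimal policies are 1-optimal. Flynn (1974, 1976) found that they can have positive loss. He also proved that a 1-optimal policy has loss 0 if ε-average optimal policies exist for every ε > 0 (Flynn (1976), Theorem 3 and Corollary 2).

QUESTION 1. How much can a 1-optimal or average overtaking optimal policy lose if an ε-average optimal policy exists for one given ε? How much can it lose in general?

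Flynn's theorem rests on a lemma about sequences. The *four limits* $(l,a,b,u)$ of a sequence $(x_j)$ in [0, 1] are defined as follows: $l$ and $u$ are the lower and upper limits of $n^{-1}\sum_{j\le n}x_j$, while $a$ and $b$ are the lower and upper limits of $(1-\beta)\sum_j\beta^{j-1}x_j$ as $\beta\to1-$. It is classical that

$$0\le l\le a\le b\le u\le1. \tag{1}$$

The Hardy–Littlewood theorem says that $a=b$ forces $l=u$. Flynn's Lemma 1 says that $a-l$ is small when $u-a$ is small. Bishop, Feinberg and Zhang (2014) determined which patterns of equalities and strict inequalities can hold among the four limits.

QUESTION 2. Which quadruples $(l,a,b,u)$ occur? Which occur for the incomes of a 1-optimal policy, and how much better can another policy then be?

## 2. Outline and discussion

Sections 3 and 4 answer Questions 1 and 2. The models which attain our bounds are built in Section 5, and the technical lemmas are proved in Section 6.

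Theorem 1 gives the exact worst loss for each $\varepsilon\in(0,1)$ as a maximum over two real parameters. For $\varepsilon\le1/8$ this reduces to one equation (Corollary 1). The resulting worst cases, all of them attained, are:

| | optimal or 1-optimal | average overtaking optimal |
|---|---|---|
| loss, given an ε-average optimal policy | $\Phi_B(\varepsilon)\sim(e/2)\sqrt\varepsilon$ | $\Phi_V(\varepsilon)\sim\sqrt{\varepsilon/2}$ |
| loss in general | 0.5458… | $1/3$ |
| lim inf or lim sup loss in general | 0.2823… | $3-2\sqrt2$ |

The asymptotic relations are for $\varepsilon\to0$. Following the constants through Flynn's proof gives an upper bound asymptotic to $\sqrt{18e\varepsilon}\approx7\sqrt\varepsilon$. Thus the square root implicit in his argument cannot be improved. The table also shows that optimality guarantees no more than 1-optimality, whereas average overtaking optimality guarantees strictly more.

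Theorem 2 answers Question 2 by adding two inequalities to (1). They come from explicit functions which are periodic in the logarithm of time, and from their limiting cases. The simplest of these correspond to the series $\sum(-1)^k\beta^{q^k}$ of Hardy (1907).

REMARK 1. The Tauberian remainder theory of Freud, Korevaar and Postnikov (see Korevaar (2004), Chapter VII) gives sharp orders of magnitude for the passage from Abel to Cesàro means. Best constants are known in other Tauberian problems; see Agnew (1952), and Debruyne and Vindas (2018), where the extremal function is a zigzag. We know of no earlier description of the set of quadruples, or of the worst cases in the table.

REMARK 2. The proof of Theorem 2 adapts the comparison method of Kolmogorov (1939) for inequalities between derivatives. Asymmetric extremal functions appear in Hörmander (1954), and extremal functions with flat pieces in Rodov (1946). Reduction to periodic functions followed by Rolle's theorem is the approach of Cavaretta (1974). Lemma 5 is an instance of the cyclic variation diminishing property studied by Mairhuber, Schoenberg and Williamson (1959). Passing to limits of dilates is a standard Tauberian device, and our models have the single-decision form used in several of Flynn's examples.

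REMARK 3. Each upper bound compares at most three policies. The bounds therefore persist when all criteria are taken among the policies of a class Ω, as in Flynn's Theorem 3. Our extremal models are transient, and we do not claim sharpness under recurrence conditions.

## 3. Question 1

Fix $0<\varepsilon<1$. For $L,\theta\in[0,1]$, define two piecewise linear functions of $t\ge0$:

$$W(t)=\min\{t,\ |t-1|-L-\varepsilon(\theta-t)^+\}, \tag{2}$$

$$G(t)=\begin{cases}\max\{0,\ \varepsilon(t-\theta),\ t-1+L\},&t\le1,\\ (G(1)-(1-\varepsilon)(t-1))^+,&t>1.\end{cases} \tag{3}$$

Call $L$ *B-admissible* if there is a $\theta\in[(1-L)/2,\,1-L]$ for which both $f(t)=W(t)$ and $f(t)=\varepsilon t-G(t)$ satisfy

$$\int_0^\infty e^{-\lambda t}f(t)\,dt\ge0\qquad\text{for all }\lambda>0. \tag{4}$$

Call $L$ *V-admissible* if the same holds with (4) replaced by

$$\int_0^T f(t)\,dt\ge0\qquad\text{for all }T>0. \tag{5}$$

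Both sets of admissible numbers are compact. They contain 0, as one sees by taking $\theta=1$. They exclude 1, since then $W(t)=-t$ on [0, 1]. Let $\Phi_B(\varepsilon)$ and $\Phi_V(\varepsilon)$ be their largest elements.

**THEOREM 1.** *Let $0<\varepsilon<1$ and let incomes lie in* [0, 1].

(a) *If an ε-average optimal policy exists, then every 1-optimal policy has loss at most $\Phi_B(\varepsilon)$, and every average overtaking optimal policy has loss at most $\Phi_V(\varepsilon)$.*

(b) *There is a deterministic model with a stationary ε-average optimal policy and a stationary optimal policy whose loss is $\Phi_B(\varepsilon)$. There is another with a stationary ε-average optimal policy and a stationary policy, both optimal and average overtaking optimal, whose loss is $\Phi_V(\varepsilon)$.*

**COROLLARY 1.** *We have $\Phi_B(\varepsilon)\le(e/2)\sqrt\varepsilon$ for $0<\varepsilon<1$. If $\varepsilon\le1/8$, then*

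$$\Phi_V(\varepsilon)=\tfrac12\big(\varepsilon+\sqrt{2\varepsilon-\varepsilon^2}\,\big), \tag{6}$$

*and $\Phi_B(\varepsilon)$ is the unique $L\in(0,1/2)$ for which*

$$\varepsilon=\max_{\lambda>0}\ e^{-\lambda}\big[e^{\lambda L}-(2-\varepsilon)+(1-\varepsilon)e^{-\lambda L/(1-\varepsilon)}\big]. \tag{7}$$

*As $\varepsilon\to0$, $\Phi_B(\varepsilon)\sim(e/2)\sqrt\varepsilon$ and $\Phi_V(\varepsilon)\sim\sqrt{\varepsilon/2}$.*

For $0\le\rho\le1$, put $m(\rho)=\sup_{\lambda>0}(e^{-\lambda\rho}-e^{-\lambda})$. This decreases strictly and continuously from 1 to 0, and

$$m(\rho)=(1-\rho)\rho^{\rho/(1-\rho)},\qquad 0<\rho<1.$$

Let $\rho_0=0.22709\ldots$ solve $m(\rho_0)=1/2$.

**COROLLARY 2.** *In every model with incomes in* [0, 1], *a 1-optimal policy has loss at most $1-2\rho_0=0.5458\ldots$, and an average overtaking optimal policy has loss at most $1/3$. Both bounds are attained by policies which are also optimal.*

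The proofs use continuous time. A *profile* is a bounded measurable function $x$ on $(0,\infty)$. We write $X(t)=\int_0^t x$, and similarly $Y$ and $Z$ for profiles $y$ and $z$. Define

$$C_kx(t)=\int_0^1k(1-r)^{k-1}x(tr)\,dr,\qquad Ax(t)=\int_0^\infty e^{-r}x(tr)\,dr,$$

and let $C=C_1$. Integration by parts gives

$$Cx(t)=\frac{X(t)}t,\qquad C_2x(t)=\frac2{t^2}\int_0^tX,\qquad Ax(1/\lambda)=\lambda^2\int_0^\infty e^{-\lambda t}X(t)\,dt. \tag{8}$$

It also gives $C_2x(t)=\int_0^1 2r\,Cx(tr)\,dr$ and $Ax(t)=\int_0^\infty\frac12r^2e^{-r}C_2x(tr)\,dr$. So any constant upper or lower bound, valid everywhere or in the limit $t\to\infty$, passes from $Cx$ to $C_2x$ and from $C_2x$ to $Ax$.

Sequences will carry a bar. We identify $\bar x=(\bar x_j)$ with the profile equal to $\bar x_j$ on $(j-1,j]$. Then

$$C\bar x(n)=\frac1n\sum_{j\le n}\bar x_j,\qquad C_2\bar x(n)=\frac2{n^2}\sum_{k\le n}\sum_{j\le k}\bar x_j+O(1/n),$$

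and both means vary by $O(1/n)$ on $[n,n+1]$. Also $A\bar x(t)=(1-\beta)\sum\beta^{j-1}\bar x_j$ for $\beta=e^{-1/t}$.

Let $\bar x$ and $\bar z$ be the expected incomes of $\pi_*$ and $\pi$ from a given state. The formulas above show that

$$\liminf_{t\to\infty}M(\bar x-\bar z)(t)\ge0, \tag{9}$$

where $M=A$ if $\pi_*$ is 1-optimal and $M=C_2$ if $\pi_*$ is average overtaking optimal.

The next two lemmas, proved in Section 6, pass from sequences to profiles and back. In them $M$ ranges over $C$, $C_2$ and $A$.

**LEMMA 1.** *Let $\bar x$ be a sequence in $[0,1]^d$ and let $\tau_n\to\infty$. There is a profile $x$ with values in $[0,1]^d$ such that, along a subsequence, $M\bar x(\tau_nt)\to Mx(t)$ for all $t>0$ and all $M$.*

**LEMMA 2.** *Given finitely many profiles $y_i$ with values in $[0,1]^d$, there is a sequence $\bar x$ in $[0,1]^d$ such that, for every linear functional $\xi$ and all $M$,*

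$$\limsup_{t\to\infty}M\xi(\bar x)(t)=\max_i\,\sup_{t>0}M\xi(y_i)(t).$$

Replacing $\xi$ by $-\xi$ gives the corresponding formula for lower limits.

PROOF OF THEOREM 1(a). Let $\pi_*$ satisfy the criterion in question, and choose $M$ as in (9). Fix a state and a policy $\pi$. Let $\bar x,\bar y,\bar z$ be the expected incomes of $\pi_*$, of the ε-average optimal policy, and of $\pi$. Suppose that $L=\limsup C(\bar z-\bar x)$ is positive. We show that it is admissible.

Apply Lemma 1 along times which realize this upper limit. We obtain profiles $x,y,z$ in [0, 1] with $Z(1)-X(1)=L$ and

$$X-Y\le\varepsilon t,\qquad Z-Y\le\varepsilon t,\qquad M(x-y)\ge0,\qquad M(x-z)\ge0 \tag{10}$$

for all $t$. Put $\tilde W=X-Z$ and $\tilde G=\varepsilon t-X+Y$. Since $|\tilde W'|\le1$, $\tilde W(0)=0$ and $\tilde W(1)=-L$,

$$\tilde W(t)\le W_0(t):=\min\{t,\ |t-1|-L\}. \tag{11}$$

The first two inequalities of (10) say that $\tilde G\ge\max\{0,-\tilde W\}$. Hence $\tilde G(t)\ge\max\{0,t-1+L\}$ on [0, 1].

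On that interval, let $P(t)=1-L-t-\tilde W(t)$, which is nonnegative by (11). The function

$$\tilde G-P=\varepsilon t+(t-Z+Y)-(1-L)$$

has slope at least ε. It is nonpositive at 0, and it is nonnegative at 1 because $P(1)=0$. Let $\theta$ be its zero. As $\tilde G$ and $P$ are nonnegative,

$$P(t)\ge\varepsilon(\theta-t)\quad(0\le t\le\theta),\qquad \tilde G(t)\ge\varepsilon(t-\theta)\quad(\theta\le t\le1).$$

Beyond 1 we have $\tilde G\ge0$ and $\tilde G'\ge\varepsilon-1$. Together these facts give

$$\tilde W\le W,\qquad \tilde G\ge G \tag{12}$$

for the functions (2) and (3) with this $\theta$.

We can move $\theta$ into $[(1-L)/2,1-L]$ without spoiling (12). Raising a smaller $\theta$ to $(1-L)/2$ leaves $W=W_0$ and does not increase $G$. Lowering a larger $\theta$ to $1-L$ leaves $G$ unchanged and does not decrease $W$.

By (8) and (10), the functions $\tilde W$ and $\varepsilon t-\tilde G$ satisfy (4) if $M=A$, and (5) if $M=C_2$. By (12), so do $W$ and $\varepsilon t-G$. Thus $L$ is admissible. Part (b) is Example 1 in Section 5. ∎

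PROOF OF COROLLARY 1. Among the allowed values of $\theta$, the value $1-L$ gives the smallest $G$. Call this function $G_0$. Its graph is a triangle with base $[1-L,\,1+L/(1-\varepsilon)]$ and vertex $(1,L)$.

The right side of (7) equals

$$E(L)=\max_\lambda\ \lambda^2\int_0^\infty e^{-\lambda t}G_0(t)\,dt.$$

This is continuous and strictly increasing on $[0,1)$, with $E(0)=0$. Every B-admissible $L$ has $E(L)\le\varepsilon$. Take $\lambda=2$, and use $G_0(t)\ge(L-|t-1|)^+$ and Jensen's inequality. The result is

$$E(L)\ge4e^{-2}L^2. \tag{13}$$

This proves the first assertion.

Now let $\varepsilon\le1/8$. Since $e^{-2}>1/8$, equation (7) has a unique root $L$, and $L<1/2$. To see that this root is admissible, take $\theta=1-L$. Only $W$ remains to be checked. Its slope is 1 outside $(t_1,1)$, where

$$t_1=(1-L)(1-\varepsilon)/(2-\varepsilon)\ge\tfrac7{15}(1-L)\ge\tfrac7{30},$$

and its slope is at least $-1$ on $(t_1,1)$. Hence $\lambda^2\int e^{-\lambda t}W\ge1-2m(t_1)$. This is positive because $m(7/30)=0.492\ldots$.

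For the asymptotic formula, the inequality $\lambda^2e^{-\lambda t}\le4e^{-2}t^{-2}$ gives

$$E(L)\le\frac{4e^{-2}L^2}{(1-L)^2}\cdot\frac{2-\varepsilon}{2-2\varepsilon}.$$

With (13), this yields $\Phi_B(\varepsilon)\sim(e/2)\sqrt\varepsilon$.

Turn to (6). If $\varepsilon<L<1$, then $\varepsilon t-G_0$ is first positive, then negative, and positive again beyond $T=1+L-\varepsilon$. Moreover,

$$\int_0^T(\varepsilon t-G_0)\,dt=\tfrac12\big(\varepsilon-L^2-(L-\varepsilon)^2\big).$$

So $\varepsilon t-G_0$ satisfies (5) exactly when $L$ is at most the right side of (6). Let $L$ equal that right side, which is less than $0.305$, and let $\theta=1-L$. The function $W$ has the same pattern of signs, with its last zero at $1+L$, and

$$\int_0^{1+L}W=\tfrac12t_1(1-L)-L^2\ge\tfrac7{30}(1-L)^2-L^2>0.$$

Thus $L$ is V-admissible. This proves (6), and with it the asymptotic formula for $\Phi_V$. ∎

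PROOF OF COROLLARY 2. Inequality (11) and the condition $M(x-z)\ge0$ were obtained without the ε-average optimal policy. Hence $W_0$ satisfies (4) or (5), according to the criterion. With $\rho=(1-L)/2$,

$$\inf_\lambda\lambda^2\int_0^\infty e^{-\lambda t}W_0\,dt=1-2m(\rho),\qquad \inf_T\int_0^TW_0=\min\{0,\rho^2-L^2\}. \tag{14}$$

The first is nonnegative exactly when $L\le1-2\rho_0$, and the second exactly when $L\le1/3$. Example 2 shows that equality occurs. ∎

## 4. Question 2

Let $0<l<v<1$ and $p\ge1$. Put $c=(1-l)/(1-v)$ and $Q=pcv/l$. The *wave* with parameters $(l,v,p)$ is the profile $h$ defined by $h(Qt)=h(t)$ and

$$h=0\ \text{ on }[l/v,1),\qquad h=1\ \text{ on }[1,c),\qquad h=v\ \text{ on }[c,pc).$$

Its average over $[l/v,pc)$ is $v$, and summing over earlier periods gives $Ch(l/v)=v$. So $Ch$ falls from $v$ to $l$ on the first interval, rises to $v$ on the second, and stays at $v$ on the third. The Abel mean is the gap series

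$$Ah(1/\lambda)=\sum_{k=-\infty}^\infty\big[e^{-\lambda Q^k}-(1-v)e^{-\lambda cQ^k}-ve^{-\lambda pcQ^k}\big].$$

For $0<l<u\le1$, let $\mathcal H(l,u)$ consist of the waves with first parameter $l$ for which either $v\le u$ and $p=1$, or $v=u$. This is a one-parameter family: $v$ increases toward $u$, after which, if $u<1$, $p$ increases from 1 to ∞.

We also need the limiting profile $h_\infty$. It equals 0 on $[l/u,1)$, equals 1 on $[1,(1-l)/(1-u))$, and equals $u$ elsewhere. When $u=1$, the second interval is $[1,\infty)$.

For $0\le l\le b\le u\le1$, define

$$F(l,b,u)=\begin{cases}l,&l=0\text{ or }l=b,\\ \inf Ah_\infty,&0<l<b=u,\\ \min Ah,\ \text{ where }h\in\mathcal H(l,u)\text{ and }\max Ah=b,&0<l<b<u.\end{cases} \tag{15}$$

The proof below shows that the last line is well defined.

**THEOREM 2.** *The numbers $(l,a,b,u)$ are the four limits of some sequence in* [0, 1] *if and only if they satisfy* (1) *and*

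$$a\le F(l,b,u),\qquad 1-b\le F(1-u,\,1-a,\,1-l). \tag{16}$$

**COROLLARY 3.** *The following are equivalent.*

(i) *Some model with incomes in* [0, 1] *has a 1-optimal policy $\pi_*$ and a state $s$ such that $(r_j(s,\pi_*))$ has the four limits $(l,a,b,u)$ and $\sup_\pi\liminf_nV^n(s,\pi)/n=g$.*

(ii) *Conditions* (1) *and* (16) *hold, and $l\le g\le a$.*

**COROLLARY 4.** *For incomes in* [0, 1], *the lim inf loss and the lim sup loss of a 1-optimal policy are at most $\max_\rho(1-\rho-m(\rho))=0.2823\ldots$. Those of an average overtaking optimal policy are at most $3-2\sqrt2$. All four bounds are attained by policies which are also optimal.*

For $q>1$, let

$$\delta(q)=\limsup_{\beta\to1-}\sum_{k=0}^\infty(-1)^k\beta^{q^k}-\tfrac12 .$$

**COROLLARY 5.** *If a sequence in* [0, 1] *has $\frac12-\delta(q)\le a\le b\le\frac12+\delta(q)$, then*

$$\frac1{q+1}\le l\le u\le\frac q{q+1}.$$

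*For each $q>1$, one sequence attains all four outer bounds.*

For instance, $\delta(2)\approx0.00275$. Abel limits this close to $1/2$ confine the Cesàro limits to $[1/3,2/3]$, and to no smaller interval.

The main step is the following comparison, proved in Section 6.

**LEMMA 3.** *Let $h$ be the wave with parameters $(l,v,p)$. Let $y$ be a profile in* [0, 1] *with $Cy(1)\le l$ and $\sup Ay\le\max Ah$. If $p>1$, suppose also that $\sup Cy\le v$. Then $\inf Ay\le\min Ah$.*

PROOF OF THEOREM 2. We first justify (15) for $0<l<b<u$. By dominated convergence, $Ah(t)$ is jointly continuous in $(v,p,t)$. Its maximum may be taken over $1\le t\le Q$, so that maximum varies continuously along $\mathcal H(l,u)$.

As $v\downarrow l$ with $p=1$, we have $\max Ah\le v\to l$. If $u<1$, then $Ah(c\sqrt p)\to u$ as $p\to\infty$ with $v=u$. If $u=1$, then $Ah(\sqrt c)\to1$ as $v\uparrow1$. Hence some member of the family has $\max Ah=b$. If two members do, Lemma 3 applies with either in the role of $y$, and so their minima agree.

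Now assume (1). We claim that $a\le F(l,b,u)$ if and only if some profile $y$ in [0, 1] satisfies

$$Cy(1)=l,\qquad l\le Cy\le u,\qquad a\le Ay\le b. \tag{17}$$

If $a\le F(l,b,u)$, take $y$ to be the constant $l$, the profile $h_\infty$, or the wave $h$, in the three cases of (15).

Conversely, assume (17). If $l=b$, then $a=l$. If $l=0$, then $y$ vanishes almost everywhere on (0, 1), so $Ay(0+)=0$ and $a=0$. In the second case of (15), we use

$$Y(t)\le\min\{ut,\ l+(t-1)^+\}=\int_0^th_\infty , \tag{18}$$

which gives $a\le Ay\le Ah_\infty$ by (8). In the third case, Lemma 3 gives $a\le\min Ah$. The claim is proved.

Suppose that $\bar x$ has the four limits $(l,a,b,u)$. Lemma 1, applied along times at which $C\bar x$ tends to $l$, gives a profile satisfying (17). This proves the first inequality of (16). The same argument for $1-\bar x$ proves the second.

Finally, suppose that (1) and (16) hold. The claim, used once directly and once after the reflection $y\mapsto1-y$, gives two profiles with $l\le Cy\le u$ and $a\le Ay\le b$. For one of them $Cy(1)=l$, and for the other $Cy(1)=u$. Apply Lemma 2 to these two profiles and the constants $a$ and $b$. The resulting sequence has the four limits $(l,a,b,u)$. ∎

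REMARK 4. Inequality (18) holds whatever $b$ may be. It gives the exact form of Flynn's Lemma 1: for $0<l<u<1$,

$$u-a\ \ge\ \max_{\lambda>0}\big[ue^{-\lambda l/u}-e^{-\lambda}+(1-u)e^{-\lambda(1-l)/(1-u)}\big].$$

Equality holds for the sequence which Lemma 2 produces from $h_\infty$.

PROOF OF COROLLARY 3. Assume (i). Theorem 2 gives (1) and (16), and clearly $g\ge l$. If $\bar z$ is the income sequence of any policy from $s$, then (9) gives $\liminf C\bar z\le\liminf A\bar z\le a$. Hence $g\le a$. The converse is Example 3. ∎

PROOF OF COROLLARY 4. For $0\le l\le1$, let $k_l$ be the profile equal to 0 on $[l,1)$ and to 1 elsewhere. Put $\mu(l)=\inf Mk_l$. For $M=A$ we have $\mu(l)=1-m(l)$. For $M=C_2$,

$$1-C_2k_l(t)=((1-l/t)^+)^2-((1-1/t)^+)^2 .$$

This is largest at $t=1+l$, so $\mu(l)=2l/(1+l)$. In each case $\gamma=\max_l(\mu(l)-l)$ is the constant in the statement.

Lemma 1 and the inequality in (18), with $u=1$, show that every sequence in [0, 1] has $\liminf M\bar x\le\mu(\liminf C\bar x)$. Therefore

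$$\liminf M\bar x\le\liminf C\bar x+\gamma,\qquad \limsup C\bar x\le\limsup M\bar x+\gamma,$$

the second inequality following by reflection. If $\bar x$ and $\bar z$ satisfy (9), we obtain

$$\liminf C\bar z\le\liminf M\bar z\le\liminf M\bar x\le\liminf C\bar x+\gamma,$$

$$\limsup C\bar z-\gamma\le\limsup M\bar z\le\limsup M\bar x\le\limsup C\bar x .$$

Example 4 shows that equality occurs. ∎

PROOF OF COROLLARY 5. Let $h$ be the wave with parameters $(1/(q+1),\,q/(q+1),\,1)$. It is the indicator of $\bigcup_k[q^{2k},q^{2k+1})$. For $\beta=e^{-1/t}$, the series defining $\delta(q)$ differs from $Ah(t)$ by at most $1-\beta$. Since $h(qt)=1-h(t)$, the range of $Ah$ is $[\frac12-\delta(q),\frac12+\delta(q)]$.

With $\omega=\pi/\log q$, the Fourier series of the square wave gives

$$Ah(t)=\frac12+\frac2\pi\sum_{n=1,3,5,\dots}\frac1n\,\mathrm{Im}\big(\Gamma(1+in\omega)\,t^{in\omega}\big).$$

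As Γ has no zeros, $\delta(q)>0$.

Suppose that a sequence satisfies the hypothesis but has $l<1/(q+1)$. Take $y$ as in (17). For small $\eta>0$, the profile $(1-\eta)y+\eta/2$ satisfies the hypotheses of Lemma 3 and violates its conclusion. Hence $l\ge1/(q+1)$, and reflection gives $u\le q/(q+1)$. Lemma 2, applied to $h$, gives a sequence attaining the bounds. ∎

## 5. Counterexamples

All our examples come from one construction. Given three sequences in [0, 1], take the states 0 and $(k,j)$, for $k=1,2,3$ and $j\ge2$, and take three actions. In state 0, action $k$ pays the first term of the $k$th sequence and leads to $(k,2)$. In state $(k,j)$, every action pays the $j$th term of the $k$th sequence and leads to $(k,j+1)$.

Let $\pi_k$ always choose action $k$. From state 0, the expected incomes of any policy are a fixed convex combination of the three sequences. From any other state, all policies have the same incomes. So it suffices to compare $\pi_1,\pi_2,\pi_3$ at state 0. The following lemma is proved in Section 6.

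**LEMMA 4.** *Let $M$ be $A$ or $C_2$. Let $\bar x,\bar y,\bar z$ be sequences in* [0, 1] *with $\liminf M(\bar x-\bar y)\ge0$ and $\liminf M(\bar x-\bar z)\ge0$. They can be changed within* [0, 1], *by amounts tending to 0, so that $\pi_1$ is optimal in the resulting model. If $M=C_2$, then $\pi_1$ can be made average overtaking optimal as well.*

Changes which tend to 0 affect none of the upper and lower limits of the means.

EXAMPLE 1. Let $L=\Phi_B(\varepsilon)$ and $M=A$, or let $L=\Phi_V(\varepsilon)$ and $M=C_2$. Choose $\theta$ as in the definition of admissibility, and set

$$t_1=\frac{1-L-\varepsilon\theta}{2-\varepsilon},\qquad t_2=\min\Big\{1,\frac{1-L-\varepsilon\theta}{1-\varepsilon}\Big\},\qquad t_3=1+\frac{G(1)}{1-\varepsilon}.$$

Then $0<t_1\le\theta\le t_2\le1\le t_3$. Define three profiles as follows.

| | $(0,t_1)$ | $(t_1,\theta)$ | $(\theta,t_2)$ | $(t_2,1)$ | $(1,t_3)$ | $(t_3,\infty)$ |
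|---|---|---|---|---|---|---|
| $x$ | 1 | $\varepsilon$ | 0 | 0 | 1 | 1 |
| $y$ | $1-\varepsilon$ | 0 | 0 | $1-\varepsilon$ | 0 | $1-\varepsilon$ |
| $z$ | 0 | 1 | 1 | 1 | 0 | 0 |

Comparison of slopes shows that $X-Z=W$ and $X-Y=\varepsilon t-G$. We have $G\ge0$. We also have $G+W\ge0$, because $W\ge0$ on $[0,\theta]$ and $-W\le(L-|t-1|)^+\le G$ beyond $\theta$. These facts give the first two inequalities of (10), and admissibility gives the other two. Finally, $\sup C(z-x)=\sup(-W(t)/t)=L$.

Apply Lemma 2 to the single profile $(x,y,z)$, and then apply Lemma 4. In the resulting model, $\pi_2$ is ε-average optimal and $\pi_1$ is optimal with loss $L$. If $M=C_2$, then $\pi_1$ is also average overtaking optimal. This proves Theorem 1(b).

EXAMPLE 2. Let $\rho=\rho_0$ and $M=A$, or let $\rho=1/3$ and $M=C_2$. Take $z$ to be the indicator of $(\rho,1)$, and put $x=y=1-z$. Then $X-Z=W_0$ with $L=1-2\rho$, and $M(x-z)\ge0$ by (14). Lemmas 2 and 4 give a model in which $\pi_1$ attains the bound of Corollary 2.

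EXAMPLE 3. Assume (ii) of Corollary 3. Theorem 2 provides a sequence $\bar x$ with the four limits $(l,a,b,u)$. Let $\bar y$ and $\bar z$ be constantly $g$. Since $g\le a$, Lemma 4 applies with $M=A$. A policy which starts with action 1 with probability $\tau$ has lower average gain $\tau l+(1-\tau)g$. The largest of these is $g$, so (i) holds.

EXAMPLE 4. In the notation of the proof of Corollary 4, choose $l$ with $\mu(l)-l=\gamma$. Lemma 2, applied to $k_l$, gives a sequence $\bar k$ with $\liminf C\bar k=l$ and $\liminf M\bar k=\mu(l)$.

Apply Lemma 4 to $\bar x=\bar k$ and $\bar y=\bar z\equiv\mu(l)$. Then $\pi_1$ has lim inf loss $\gamma$. Apply it instead to $\bar x\equiv1-\mu(l)$ and $\bar y=\bar z=1-\bar k$. Then $\pi_1$ has lim sup loss $\gamma$.

## 6. Proofs

It remains to prove Lemmas 1–4. Each of our means has the form $Mx(t)=\int\kappa(r)x(tr)\,dr$, where $\kappa$ is a probability density with $\int\kappa(r)|\log r|\,dr<\infty$.

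PROOF OF LEMMA 1. The profiles $r\mapsto\bar x(\tau_nr)$ have a subsequence which converges weak\* in $L^\infty$. Its limit $x$ has values in $[0,1]^d$. Test this convergence against the integrable function $r\mapsto t^{-1}\kappa(r/t)$. ∎

The next estimate is used twice. Let $\varphi_k$ be nonnegative functions on the line with sum 1, and let $z_k$ be profiles with $|z_k|\le1$. If $x(t)=\sum_k\varphi_k(\log t)z_k(t)$, then

$$\Big|Mx(t)-\sum_k\varphi_k(\log t)Mz_k(t)\Big|\le\int\kappa(r)\sum_k\big|\varphi_k(\log t+\log r)-\varphi_k(\log t)\big|\,dr. \tag{19}$$

PROOF OF LEMMA 2. Choose a list $(i_k,q_k)$, $k\ge0$, in which each pair of an index and a positive rational appears infinitely often. Let $\varphi_k$ equal 1 at $k^2$ and 0 at the other squares. Make it linear between consecutive squares and constant on $(-\infty,0]$. Put

$$z_k(t)=y_{i_k}(q_ke^{-k^2}t),\qquad x(t)=\sum_k\varphi_k(\log t)z_k(t).$$

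The sum on the right of (19) is at most 2, and for fixed $r$ it tends to 0 as $t\to\infty$. By dominated convergence,

$$M\xi(x)(t)=\sum_k\varphi_k(\log t)M\xi(z_k)(t)+o(1).$$

This gives "≤" in the asserted formula for $x$. At $t=e^{k^2}$, the sum equals $M\xi(y_{i_k})(q_k)$. Since the means are continuous in $t$, this gives "≥".

Finally, put $\bar x_j=\int_{j-1}^jx$. The primitives of $x$ and $\bar x$ differ by a bounded function. By (8), their means differ by $O(1/t)$. ∎

For Lemma 3 we count sign changes. Fix $R>1$. For a continuous $f$ with $f(Rt)=f(t)$, let $\nu(f)$ be the supremum of those $n$ for which there are points

$$t_1<t_2<\dots<t_{2n}<Rt_1\qquad\text{with}\qquad(-1)^jf(t_j)>0. \tag{20}$$

If there are no such points, put $\nu(f)=0$.

**LEMMA 5.** *If $g$ is a profile with $g(Rt)=g(t)$, then $\nu(Ag)\le\nu(Cg)$.*

PROOF. All the means of $g$ have the same periodicity as $g$. For $k\ge1$,

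$$\frac d{dt}\big(t^{k+1}C_{k+1}g(t)\big)=(k+1)t^kC_kg(t).$$

Suppose that (20) holds for $f=C_{k+1}g$, and put $t_0=t_{2n}/R$. The mean value theorem gives points $t_j'\in(t_{j-1},t_j)$ with $(-1)^jC_kg(t_j')>0$. They satisfy $t_{2n}'<Rt_0<Rt_1'$. Hence $\nu(C_{k+1}g)\le\nu(C_kg)$.

By dominated convergence,

$$C_kg(kt)=\int_0^k(1-r/k)^{k-1}g(tr)\,dr\to Ag(t).$$

So if (20) holds for $Ag$, it holds for $C_kg$ at the points $kt_j$ when $k$ is large. Thus $n\le\nu(C_kg)\le\nu(Cg)$. ∎

PROOF OF LEMMA 3. Suppose that $\inf Ay>\min Ah$. After multiplying $y$ by a constant slightly less than 1, we have

$$Cy(1)<l,\qquad \min Ah<\inf Ay\le\sup Ay<\max Ah,\qquad \sup Cy<v\ \text{ if }p>1. \tag{21}$$

We first make $y$ periodic. Let $R=Q^N$, and use (19) with

$$\varphi_k(\sigma)=(1-|\sigma/\log R-k|)^+,\qquad z_k(t)=y(R^{-k}t),\qquad k\in\mathbb Z.$$

The resulting profile $x$ has values in [0, 1] and satisfies $x(Rt)=x(t)$. The right side of (19) is at most $(2/\log R)\int\kappa(r)|\log r|\,dr$, uniformly in $t$. Also $\varphi_0(0)=1$. So (21) holds with $x$ in place of $y$ when $N$ is large. Fix such an $N\ge2$, and put $g=h-x$.

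By (21), $Ag$ is negative wherever $Ah$ is least and positive wherever $Ah$ is greatest. Each happens in every one of the $N$ periods of $h$ that make up a period of $g$. Hence

$$\nu(Ag)\ge N. \tag{22}$$

Next consider $tCg(t)=\int_0^tg$ on the interval $J_k=[Q^kl/v,\,Q^kc]$. To the left of $Q^k$ we have $h=0$, so this function is nonincreasing there. To the right we have $h=1$, so it is nondecreasing. Thus $\{Cg<0\}\cap J_k$ is an interval or is empty.

When $N$ divides $k$, this set is empty, because $Cg(Q^k)=l-Cx(1)>0$. Points outside all the $J_k$ exist only if $p>1$, and at such points $Cg=v-Cx>0$.

Identify $t$ with $Rt$, so that $(0,\infty)$ becomes a circle. We have shown that $\{Cg<0\}$ is a union of at most $N-1$ arcs. In (20), the points with odd index are separated on the circle by points where the function is positive, so they lie in different arcs. Hence $\nu(Cg)\le N-1$. Together with (22), this contradicts Lemma 5. ∎

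PROOF OF LEMMA 4. Let $\mathcal P$ consist of the probability vectors $w_j=(1-\beta)\beta^{j-1}$, $0<\beta<1$. If $M=C_2$, include also the vectors

$$w_j=\frac{2(n-j+1)^+}{n(n+1)},\qquad n\ge1.$$

For $w\in\mathcal P$, let $N(w)$ be the least $N$ with $\sum_{j>N}w_j\le1/4$, and put

$$\Delta(w)=\max\{0,\ \langle w,\bar y-\bar x\rangle,\ \langle w,\bar z-\bar x\rangle\}.$$

In the two families, $N(w)\to\infty$ exactly when $\beta\to1$ or $n\to\infty$. The hypothesis for $C_2$ implies the one for $A$. So in either case $\Delta(w)\to0$ as $N(w)\to\infty$, and

$$\eta_j=\min\{1,\ 2\sup\{\Delta(w):N(w)\ge j\}\}$$

decreases to 0. Replace the three sequences by

$$(1-\eta_j)\bar x_j+\eta_j,\qquad(1-\eta_j)\bar y_j,\qquad(1-\eta_j)\bar z_j .$$

These lie in [0, 1].

Let $d$ be either of the old differences $\bar x-\bar y$ and $\bar x-\bar z$. The corresponding new difference is $d_j+\eta_j(1-d_j)$, and $0\le1-d_j\le2$. If $N=N(w)$ is so large that $\eta_N<1$, then

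$$\begin{aligned}\sum_jw_j\big(d_j+\eta_j(1-d_j)\big)&\ge\langle w,d\rangle+\eta_N\big(1-\langle w,d\rangle-\tfrac12\big)\\&=(1-\eta_N)\langle w,d\rangle+\tfrac12\eta_N\\&\ge-\Delta(w)+\tfrac12\eta_N\ \ge\ 0 .\end{aligned}$$

For the geometric vectors, this says that $V_\beta(0,\pi_1)\ge V_\beta(0,\pi_k)$ for $k=2,3$ and all $\beta$ near 1. So $\pi_1$ is optimal. For the other vectors, it says that $\sum_{i\le n}(V^i(0,\pi_1)-V^i(0,\pi_k))\ge0$ for $k=2,3$ and all large $n$. So $\pi_1$ is average overtaking optimal when $M=C_2$. ∎

## REFERENCES

AGNEW, R. P. (1952). Arithmetic means and the Tauberian constant .474541. *Acta Math.* **87** 347–359.

BISHOP, C. J., FEINBERG, E. A. and ZHANG, J. (2014). Examples concerning Abel and Cesàro limits. *J. Math. Anal. Appl.* **420** 1654–1661.

BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

CAVARETTA, A. S. (1974). An elementary proof of Kolmogorov's theorem. *Amer. Math. Monthly* **81** 480–486.

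DEBRUYNE, G. and VINDAS, J. (2018). Optimal Tauberian constant in Ingham's theorem for Laplace transforms. *Israel J. Math.* **228** 557–586.

DERMAN, C. (1964). On sequential control processes. *Ann. Math. Statist.* **35** 341–349.

FLYNN, J. (1974). Averaging vs. discounting in dynamic programming: a counterexample. *Ann. Statist.* **2** 411–413.

FLYNN, J. (1976). Conditions for the equivalence of optimality criteria in dynamic programming. *Ann. Statist.* **4** 936–953.

HARDY, G. H. (1907). On certain oscillating series. *Quart. J. Math.* **38** 269–288.

HÖRMANDER, L. (1954). A new proof and a generalization of an inequality of Bohr. *Math. Scand.* **2** 33–45.

KOLMOGOROV, A. N. (1939). On inequalities between upper bounds of consecutive derivatives of an arbitrary function on an infinite interval (in Russian). *Uchen. Zap. Moskov. Gos. Univ. Mat.* **30** 3–16.

KOREVAAR, J. (2004). *Tauberian Theory: A Century of Developments.* Springer, Berlin.

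MAIRHUBER, J. C., SCHOENBERG, I. J. and WILLIAMSON, R. E. (1959). On variation diminishing transformations on the circle. *Rend. Circ. Mat. Palermo* (2) **8** 241–270.

RODOV, A. M. (1946). Relations between upper bounds of derivatives of functions of a real variable (in Russian). *Izv. Akad. Nauk SSSR Ser. Mat.* **10** 257–270.

VEINOTT, A. F. (1966). On finding optimal policies in discrete dynamic programming with no discounting. *Ann. Math. Statist.* **37** 1284–1294.
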